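\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{A short convergence proof for the minimax $p$-th order concave penalty
approach to low-rank tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
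\maketitle

\begin{abstract}
Non-convex models for low-rank tensor completion (LRTC) are often solved by the
alternating direction method of multipliers (ADMM) with geometrically increasing
penalty parameters. For the minimax $p$-th order concave penalty (MPCP) model, the
main theorem of Zhang and Zheng states that the primal iterates converge. Their
proof differentiates a function of singular values to bound the multipliers, and
then makes two Cauchy estimates. We prove the theorem, with no added hypothesis,
from one inequality and one telescoping identity. The argument uses no property of
the penalty except that it is bounded, and it needs no bound on the multipliers.
That bound and the linear rate follow as a corollary. We also show that the
accompanying claim that the limit is always stationary is false: for every choice
of parameters, it fails on a tensor with four entries.
\end{abstract}

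\section{Introduction}
Low-rank tensor completion (LRTC) fills in the missing entries of a multiway array,
such as a video or a multispectral image, by minimizing a surrogate for its rank.
Convex surrogates shrink large and small singular values alike. Surrogates that
level off, such as the minimax concave penalty (MCP) \cite{MCP}, leave the large
ones intact. Zhang and Zheng \cite{ZZ} generalized the MCP to the minimax $p$-th
order concave penalty (MPCP), used it to relax the N-tubal rank \cite{Ntubal}, and
solved the resulting model by the alternating direction method of multipliers
(ADMM) with geometrically increasing penalty parameters. Their main theoretical
result \cite[Theorem 5.1]{ZZ} is that the primal iterates are Cauchy sequences and
converge.

The usual route to results of this kind starts by bounding the Lagrange
multipliers. It appears in the work of Lin et al.\ \cite{LCM} on robust principal
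component analysis and of Gu et al.\ \cite{Gu} on weighted nuclear norms, and it
remains in use in recent tensor work \cite{KB,WZWW}. In \cite{ZZ}, the bound comes
from a differentiation formula for functions of singular values, a chain rule
through the Fourier transform, and a first-order optimality condition. This step is
delicate, since the penalty is not differentiable where a singular value vanishes.

The closest earlier argument to ours is that of Chan et al.\ \cite{CWE} for
plug-and-play ADMM, whose adaptive case was completed by Gavaskar and Chaudhury
\cite{GC}. They assume that the denoising step moves its input by
$O(\rho^{-1/2})$, where $\rho$ is the penalty parameter, and then estimate the
increments of all three ADMM variables. The idea that such a displacement bound is
enough when $\rho$ grows geometrically is theirs. However, their theorem concerns
one auxiliary variable and a differentiable data term with bounded gradient, so it
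does not cover the interpolation constraint of LRTC. This paper makes three
contributions.

First, the convergence theorem of \cite{ZZ} is proved in a few lines. The
displacement bound is obtained by the standard device of testing a proximal problem
at its center. The separate increment estimates are replaced by one exact identity,
which is the familiar dual residual relation of ADMM in the averaged form used for
consensus problems \cite[Sections 3.3 and 7.1]{Boyd}. No result from the literature
is invoked in the proof.

Second, the quantitative information in the original proof is recovered. The same
inequality, combined with Weyl's perturbation bound, gives an explicit bound on the
multipliers and the same linear rate.

Third, the further assertion \cite[Theorem 5.2]{ZZ} that the limit satisfies the
Karush--Kuhn--Tucker (KKT) conditions is examined. Two of its three conditions are
proved, and the third is disproved. That fast penalty growth can prevent optimality
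was already shown for convex robust principal component analysis in
\cite[Theorem 3]{LCM}.

Section 2 fixes the notation, and Section 3 records two bounds for the penalty.
Section 4 recalls the model and the algorithm. Section 5 contains the convergence
proof and its consequences. Section 6 gives the counterexample and compares the
proofs, and Section 7 concludes.

\section{Preliminaries}
Calligraphic letters stand for tensors. The space
$\mathbb{R}^{J_1\times\cdots\times J_N}$, $N\geqslant2$, carries the entrywise
inner product and the Frobenius norm $\|\cdot\|_F$. For an index set $\Omega$ with
complement $\Omega^c$, the map $\cP_\Omega$ replaces the entries outside $\Omega$
by zero. The singular values of a matrix are written
$\sigma_1\geqslant\sigma_2\geqslant\cdots$. For
$\cX\in\mathbb{R}^{I_1\times I_2\times I_3}$, the \emph{Fourier slices} are the
matrices
\[
\bar{\cX}^{(j)}=\sum_{l=1}^{I_3}\omega^{(j-1)(l-1)}\cX(:,:,l),\qquad
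\omega=e^{-2\pi\sqrt{-1}/I_3},\quad j=1,\dots,I_3.
\]
Parseval's identity reads $\|\cX\|_F^2=I_3^{-1}\sum_j\|\bar{\cX}^{(j)}\|_F^2$.

\begin{definition}[Mode-$q$ unfolding \cite{Ntubal,ZZ}]
Let $q=1,\dots,N(N-1)/2$ enumerate the pairs $1\leqslant q_1<q_2\leqslant N$. The
third-order tensor $\cX_{<q>}$ is obtained from $\cX$ by taking modes $q_1$ and
$q_2$ as the first two modes and merging all other modes into the third, with
earlier indices varying fastest. We put $R_q=\min(J_{q_1},J_{q_2})$.
\end{definition}

The next notion is needed only for the KKT conditions.

\begin{definition}[Subdifferential {\cite[Chapter 8]{RW}}]
Let $f$ be continuous. A tensor $\cG$ is a \emph{regular subgradient} of $f$ at
$\cX$ if $f(\cY)\geqslant f(\cX)+\langle\cG,\cY-\cX\rangle+o(\|\cY-\cX\|_F)$ as
$\cY\to\cX$. The set $\partial f(\cX)$ consists of all limits of regular
subgradients at points tending to $\cX$. If $f$ is $C^1$ near $\cX$, then
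$\partial f(\cX)=\{\nabla f(\cX)\}$.
\end{definition}

\section{The MPCP function and its bounds}
\begin{definition}[MPCP function and tensor $p$-th order $\tau$ norm \cite{ZZ}]
For $\tau>1$ and $0<p<1$, put $\kappa=p\tau^{1/p}/(1+p)$ and
\[
\psi_{\tau,p}(x)=\int_0^{|x|}\max\Big\{1-\frac{t^p}{\tau},\,0\Big\}\,dt=
\begin{cases}
|x|-\dfrac{|x|^{1+p}}{(1+p)\tau},&|x|\leqslant\tau^{1/p},\\[2mm]
\kappa,&|x|>\tau^{1/p}.
\end{cases}
\]
For $\cX\in\mathbb{R}^{I_1\times I_2\times I_3}$ and $R=\min(I_1,I_2)$, put
\[
\|\cX\|_{\tau p}=\frac1{I_3}\sum_{j=1}^{I_3}\sum_{i=1}^{R}
\psi_{\tau,p}\big(\sigma_i(\bar{\cX}^{(j)})\big).
\]
\end{definition}

Every term of the double sum lies in $[0,\kappa]$, so
\begin{equation}\label{bounded}
0\leqslant\|\cX\|_{\tau p}\leqslant R\kappa .
\end{equation}
This is all that the convergence proof uses. The following lemma serves for the
rate.

\begin{lemma}\label{lip}
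For $\cX,\cY\in\mathbb{R}^{I_1\times I_2\times I_3}$, we have
$\big|\|\cX\|_{\tau p}-\|\cY\|_{\tau p}\big|\leqslant R\|\cX-\cY\|_F$.
\end{lemma}
\begin{proof}
The integral formula shows that $\psi_{\tau,p}$ is $1$-Lipschitz. Weyl's bound
\cite[Section 7.3]{HJ} gives $|\sigma_i(X)-\sigma_i(Y)|\leqslant\|X-Y\|_F$ for
complex matrices of equal size. Hence the left side is at most
$(R/I_3)\sum_j\|\bar{\cX}^{(j)}-\bar{\cY}^{(j)}\|_F$. The Cauchy--Schwarz
inequality and Parseval's identity finish the proof.
\end{proof}

\section{MPCP-based model and algorithm}
Let $\cO$ be observed on $\Omega$, and let $\beta_q\geqslant0$ be weights with sum
$1$. The model of \cite{ZZ} is
\begin{equation}\label{model}
\min_{\cB,\{\cM_q\}}\ \sum_q f_q(\cM_q)+\Phi(\cB)
\quad\text{s.t.}\quad\cM_q=\cB\ \text{ for all }q,
\end{equation}
where $f_q(\cX)=\beta_q\|\cX_{<q>}\|_{\tau p}$, and $\Phi(\cB)$ is $0$ if
$\cP_\Omega(\cB)=\cP_\Omega(\cO)$ and $+\infty$ otherwise.

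The algorithm has multipliers $\cT_q^k$ and penalty parameters
$\rho_q^k=\mu^k\rho_q^0$, where $\rho_q^0>0$ and $\mu>1$. Since all penalty
parameters grow by the same factor, the weights
\[
w_q=\rho_q^k\Big/\sum_{q'}\rho_{q'}^k
\]
do not depend on $k$. They are positive and have sum $1$. One iteration consists of
\begin{align}
\cB^{k+1}&=\cP_\Omega(\cO)+\cP_{\Omega^c}\Big(\sum_q w_q
\big(\cM_q^k-\cT_q^k/\rho_q^k\big)\Big),\label{upB}\\
\cM_q^{k+1}&\in\arg\min_{\cM}\ f_q(\cM)+\frac{\rho_q^k}{2}\|\cZ_q^k-\cM\|_F^2,
\qquad\cZ_q^k:=\cB^{k+1}+\cT_q^k/\rho_q^k,\label{upM}\\
\cT_q^{k+1}&=\cT_q^k+\rho_q^k\big(\cB^{k+1}-\cM_q^{k+1}\big).\label{upT}
\end{align}
The objective in \eqref{upM} is continuous and coercive, so a minimizer exists. If
there are several, any one may be chosen. As in \cite{ZZ}, convergence refers to
the infinite sequence obtained by omitting the stopping test.

\begin{algorithm}[ht]
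\caption{The MPCP iteration of \cite{ZZ}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\cO$, $\Omega$, $\rho_q^0>0$, $\mu>1$ ($\mu=1.05$ in \cite{ZZ}).
\State \textbf{Initialization:} arbitrary $\cB^0,\cM_q^0,\cT_q^0$
(the default is $\cB^0=\cM_q^0=\cP_\Omega(\cO)$).
\For{$k=0,1,2,\dots$}
\State Compute $\cB^{k+1}$ from \eqref{upB}.
\State For each $q$, compute $\cM_q^{k+1}$ from \eqref{upM} and $\cT_q^{k+1}$ from
\eqref{upT}, and set $\rho_q^{k+1}=\mu\rho_q^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
We now prove \cite[Theorem 5.1]{ZZ}, for every initialization and every $\mu>1$.

\begin{theorem}[Convergence]\label{main}
In Algorithm \ref{alg}, $\cB^k$ and all the $\cM_q^k$ converge to one tensor
$\cB^\star$, and $\cP_\Omega(\cB^\star)=\cP_\Omega(\cO)$. In particular, they are
Cauchy sequences.
\end{theorem}
\begin{proof}
Put $\cE_q^k=\cZ_q^k-\cM_q^{k+1}$, which equals $\cT_q^{k+1}/\rho_q^k$ by
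\eqref{upT}. Comparing the minimizer in \eqref{upM} with the candidate
$\cM=\cZ_q^k$ and using \eqref{bounded}, we get
\begin{equation}\label{ineq}
\frac{\rho_q^k}{2}\|\cE_q^k\|_F^2\leqslant f_q(\cZ_q^k)-f_q(\cM_q^{k+1})
\leqslant\beta_qR_q\kappa .
\end{equation}
Thus $\|\cE_q^k\|_F=O(\mu^{-k/2})$ is summable, and
$\cT_q^k/\rho_q^k=\cE_q^{k-1}/\mu\to0$.

Let $\cA^k=\cP_\Omega(\cO)+\cP_{\Omega^c}(\sum_qw_q\cM_q^k)$. By \eqref{upB}, the
average $\sum_qw_q\cZ_q^k$ agrees with $\cA^k$ on $\Omega^c$. Averaging
$\cM_q^{k+1}=\cZ_q^k-\cE_q^k$ therefore gives
\begin{equation}\label{tele}
\cA^{k+1}=\cA^k-\cP_{\Omega^c}\Big(\sum_qw_q\cE_q^k\Big).
\end{equation}
The increments are summable, so $\cA^k$ has a limit $\cB^\star$, which equals $\cO$
on $\Omega$. Now \eqref{upB} gives $\cB^{k+1}\to\cB^\star$, and then
$\cM_q^{k+1}=\cB^{k+1}+\cT_q^k/\rho_q^k-\cE_q^k\to\cB^\star$.
\end{proof}

The proof in \cite{ZZ} also provides bounded multipliers (Lemma 5.2 there) and,
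implicitly, the rate $O(\mu^{-k})$. Both can be read from the same two formulas.

\begin{corollary}[Multiplier bound and rate]\label{rate}
For all $k\geqslant1$, we have $\|\cT_q^k\|_F\leqslant2\beta_qR_q$. Moreover,
$\|\cB^k-\cB^\star\|_F$ and $\|\cM_q^k-\cB^\star\|_F$ are $O(\mu^{-k})$.
\end{corollary}
\begin{proof}
By Lemma \ref{lip}, the middle term of \eqref{ineq} is at most
$\beta_qR_q\|\cE_q^k\|_F$. Hence
$\|\cT_q^{k+1}\|_F=\rho_q^k\|\cE_q^k\|_F\leqslant2\beta_qR_q$, and both $\cE_q^k$
and $\cT_q^k/\rho_q^k$ are $O(\mu^{-k})$. Summing \eqref{tele} from $k$ onwards
gives $\cA^k-\cB^\star=O(\mu^{-k})$. The last sentence of the preceding proof
transfers this estimate to $\cB^{k+1}$ and $\cM_q^{k+1}$.
\end{proof}

\begin{remark}[The thresholding formula]
In \cite[Theorems 3.2 and 3.4]{ZZ}, step \eqref{upM} is computed by applying a
scalar rule to the singular values of the Fourier slices of $(\cZ_q^k)_{<q>}$. The
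parameter that \eqref{upM} dictates is $\lambda=\beta_q/\rho_q^k$; the subscript
printed in the update formula there is its reciprocal. Convergence of this
implementation does not depend on the rule being an exact minimizer. Indeed, put
\[
x_a=\Big(\frac{2\lambda p}{(1+p)\tau}\Big)^{1/(1-p)},\qquad
h_a=x_a+\lambda-\frac{\lambda x_a^p}{\tau}=\lambda-\frac{1-p}{2p}\,x_a\leqslant\lambda .
\]
The rule keeps a singular value $y$, or sends $y<h_a$ to $0$, or sends $y$ to a
solution $x$ of $y-x=\lambda(1-x^p/\tau)$ with $x=x_a$ or $0<x<\tau^{1/p}$. For
large $k$ we have $x_a\leqslant\tau^{1/p}$, so every singular value moves by at
most $\lambda$. Parseval's identity then gives
$\|\cE_q^k\|_F\leqslant\sqrt{R_q}\,\beta_q/\rho_q^k$. With this in place of
\eqref{ineq}, the proof of Theorem \ref{main} and the rate $O(\mu^{-k})$ are
unchanged.
\end{remark}

It remains to ask whether the limit is stationary. At a feasible point, the
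subdifferential of the convex function $\Phi$ is the space of tensors supported on
$\Omega$. The KKT conditions for \eqref{model} are therefore
\begin{equation}\label{kkt}
\text{(a) }\cM_q^\star=\cB^\star,\qquad
\text{(b) }\cT_q^\star\in\partial f_q(\cM_q^\star),\qquad
\text{(c) }\cP_{\Omega^c}\Big(\sum_q\cT_q^\star\Big)=0 .
\end{equation}
By Theorem \ref{main} and Corollary \ref{rate}, the full sequence of iterates has
accumulation points.

\begin{theorem}[KKT conditions]\label{partial}
Suppose that $(\cB^{k+1},\{\cM_q^{k+1}\},\{\cT_q^{k+1}\})$ tends to
$(\cB^\star,\{\cM_q^\star\},\{\cT_q^\star\})$ along a subsequence. Then
\textup{(a)} and \textup{(b)} hold. Condition \textup{(c)} holds if and only if
$\mu^k(\cA^k-\cA^{k+1})\to0$ along that subsequence.
\end{theorem}
\begin{proof}
Theorem \ref{main} gives (a). Expanding the square in \eqref{upM} around
$\cM_q^{k+1}$ shows that, for all $\cM$,
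\[
f_q(\cM)\geqslant f_q(\cM_q^{k+1})+\langle\cT_q^{k+1},\cM-\cM_q^{k+1}\rangle
-\frac{\rho_q^k}{2}\|\cM-\cM_q^{k+1}\|_F^2 .
\]
So $\cT_q^{k+1}$ is a regular subgradient of $f_q$ at $\cM_q^{k+1}$, and (b)
follows from the definition of $\partial f_q$. Finally, multiplying \eqref{tele} by
$\sum_q\rho_q^k$ gives
\[
\cP_{\Omega^c}\Big(\sum_q\cT_q^{k+1}\Big)
=\Big(\sum_q\rho_q^0\Big)\mu^k(\cA^k-\cA^{k+1}).\qedhere
\]
\end{proof}

\section{Example and discussion}
\subsection{A non-stationary limit}
Condition (c) is asserted without restriction in \cite[Theorem 5.2]{ZZ}. The
argument there lets $\rho_q^k(\cB^{k+1}-\cM_q^k)$ tend to zero because its second
factor does, although $\rho_q^k\to\infty$. The assertion itself fails. By
\eqref{ineq} and \eqref{tele}, the distance from $\cA^0$ to $\cB^\star$ has a bound
that does not depend on the data, so suitable data put all stationary points out of
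reach.

\begin{theorem}[Failure of stationarity]\label{counter}
Fix any $N\geqslant2$ and any admissible $p,\tau,\beta_q,\rho_q^0,\mu$. There is an
$N$th-order completion problem with three observed entries and one missing entry
for which Algorithm \ref{alg}, started from $\cM_q^0=\cP_\Omega(\cO)$ and any
$\cT_q^0$, has a limit $\cB^\star$ that satisfies \eqref{kkt} for no choice of
multipliers.
\end{theorem}
\begin{proof}
Choose $r$ with $\beta_r>0$. Give modes $r_1,r_2$ size $2$ and all other modes size
$1$, so that tensors are identified with $2\times2$ matrices. Put
\[
D=\frac{2\sqrt{\kappa/\min_q\rho_q^0}}{1-\mu^{-1/2}},\qquad
c=D+\tau^{1/p}+2,\qquad
X(x)=\begin{pmatrix}1/2&1/2\\ c&x\end{pmatrix}.
\]
Observe the rank-one matrix $X(c)$ everywhere except at its lower right entry. Then
$\cA^0=X(0)$. Since $\beta_qR_q\leqslant2$, inequality \eqref{ineq} gives
$\sum_k\|\cE_q^k\|_F\leqslant D$ for every $q$. By \eqref{tele},
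$\cB^\star=X(x^\star)$ with $|x^\star|\leqslant D$.

Let $q\neq r$. Each Fourier slice of $\cB^\star_{<q>}$ is a row, a column or a
scalar. One of its entries is a combination, with coefficients of modulus one, of
$c$ and some of the other three entries of $X(x^\star)$. Its only singular value is
thus at least $c-1-D>\tau^{1/p}$. Hence $f_q$ is constant near $\cB^\star$, and (a)
and (b) force $\cT_q^\star=0$.

For $q=r$, the only Fourier slice is $X(x^\star)$ itself. Its determinant
$(x^\star-c)/2$ is nonzero, and the norms of its two rows give
\[
0<\sigma_2\leqslant1/\sqrt2<\tau^{1/p}<c\leqslant\sigma_1 .
\]
The singular values are positive and distinct, so they are smooth functions of the
matrix near $\cB^\star$. There $f_r=\beta_r(\kappa+\psi_{\tau,p}(\sigma_2))$ is
$C^1$, and (a) and (b) force $\cT_r^\star=\nabla f_r(\cB^\star)$. Since
$\beta_r\psi_{\tau,p}'(\sigma_2)>0$, condition (c) now says that
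$s(x)=\sigma_2(X(x))^2$ satisfies $s'(x^\star)=0$.

As an eigenvalue of $X(x)X(x)^T$, the function $s$ obeys
\[
s^2-\Big(\frac12+c^2+x^2\Big)s+\frac{(c-x)^2}{4}=0 .
\]
Differentiating at $x^\star$ and using $s'(x^\star)=0$ gives
$c=x^\star(1-4s(x^\star))$. But $0<s(x^\star)\leqslant1/2$, so
$c\leqslant|x^\star|\leqslant D$, a contradiction.
\end{proof}

Condition (b) is printed in \cite{ZZ} without the factor $\beta_q$. The proof above
applies equally to that version.

\subsection{Discussion}
Compared with \cite{ZZ}, the proof of Theorem \ref{main} needs no derivative of the
penalty, no calculus of singular values, no optimality condition and no multiplier
lemma. Compared with \cite{CWE}, it proves the displacement bound instead of
assuming it, and it uses no gradient of the data term. Both earlier arguments
estimate the increments of several sequences. Here only $\cA^k$ is followed, and
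its increments are known exactly.

The proof applies word for word to any bounded lower semicontinuous functions
$f_q$. These include the MCP and the unrelaxed tubal ranks of the unfoldings, which
are not even continuous. Convergence is thus a consequence of the growth of
$\rho_q^k$ and does not distinguish one bounded penalty from another. Theorem
\ref{counter} concerns the general guarantee only, and does not contradict the
recovery quality reported in the experiments of \cite{ZZ}.

\section{Conclusion}
The convergence theorem for the MPCP tensor completion algorithm follows from the
comparison \eqref{ineq} and the identity \eqref{tele}. The same two formulas give
the multiplier bound and the linear rate, and they explain why the limit can fail
to be stationary. A stationarity guarantee therefore requires an additional
hypothesis, such as the condition in Theorem \ref{partial}, or a change to the
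algorithm. Whether a slower penalty schedule suffices for this model is left open.

\end{document}
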